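\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\E{\mathbb{E}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\DeclareMathOperator{\mmse}{mmse}

\title{The Degrees of Freedom of Max-plus Regression:\\ covering numbers of column spaces and the sharp cost of Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how much Gaussian noise a max-plus regression can absorb. Consider $n$ equations in $d$ unknowns with at most $s$ finite coefficients per equation, and put $\kappa=\min\{s,\log(en/d)\}$. We show that, in the worst case over all such matrices, the classical count of $d$ degrees of freedom is replaced by $(2+o(1))\,d\log\kappa$ as $\kappa\to\infty$. In units of the noise variance, this is both the minimax prediction error and the expected amount by which the least squares solution fits the data better than the true parameters. The prediction error of least squares has the optimal order, but is asymptotically between two and four times too large. The upper bounds come from a sharp estimate of the Euclidean doubling dimension of max-plus column spaces.
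\end{abstract}

\section{Introduction}

We work over $\Rmax=\R\cup\{-\infty\}$, with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A matrix $A\in\Rmax^{n\times d}$ acts on vectors by
\[
(A\otimes x)_i=\max_{1\le j\le d}(a_{ij}+x_j).
\]
See \cite{But} for background. For integers $1\le s\le d\le n$, let $\cA(n,d,s)$ be the set of $n\times d$ matrices with at least one and at most $s$ finite entries in each row. The choice $s=d$ imposes no sparsity. The finite part of the column space,
\[
V_A=\{A\otimes x~:~x\in\R^d\}\subseteq\R^n,
\]
is a finite union of closed polyhedra. Max-plus $2$-norm regression, introduced by Hook \cite{Hook17,Hook19}, asks for a point $\hat\theta\in V_A$ closest to a given vector $y$ in the Euclidean norm $\|\cdot\|$. Ties may be broken by any measurable rule. This is maximum likelihood estimation in the model
\begin{equation}\label{model}
y=\theta+\sigma Z,\qquad \theta\in V_A,\quad Z\sim N(0,I_n).
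\end{equation}
Three natural measures of the number of degrees of freedom of \eqref{model} are
\begin{align*}
G(A)&=\sup_{\theta\in V_A}\sigma^{-2}\,\E\big(\|y-\theta\|^2-\|y-\hat\theta\|^2\big) &&\text{(the \emph{overfit})},\\
L(A)&=\sup_{\theta\in V_A}\sigma^{-2}\,\E\|\hat\theta-\theta\|^2 &&\text{(the \emph{least squares risk})},\\
M(A)&=\inf_{\tilde\theta}\sup_{\theta\in V_A}\sigma^{-2}\,\E\|\tilde\theta(y)-\theta\|^2 &&\text{(the \emph{minimax risk})},
\end{align*}
where the infimum is over all measurable $\tilde\theta:\R^n\to\R^n$. For a classical linear subspace of dimension $d$, all three are equal to $d$. We study the following problem, which does not appear to have been considered before.

\begin{problem}\label{prob}
Determine the suprema $G^*$, $L^*$ and $M^*$ of these quantities over $A\in\cA(n,d,s)$.
\end{problem}

Dividing $A$ and $y$ by $\sigma$ shows that the suprema do not depend on $\sigma$, so we take $\sigma=1$ in all proofs.

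\subsection{Fitting better than the truth}

In the system identification experiment of \cite[Section 3]{Hook19}, the fitted matrices have smaller residuals than the matrix that generated the data. Entries that seldom attain a maximum are estimated very badly there, and are free to follow the noise. Problem~\ref{prob} asks how much of the noise can be followed in this way, and what it costs in prediction.

A first answer comes from counting patterns of support, as in \cite{DS,Hook19}. The set $V_A$ lies in a union of $(O(n/d))^d$ affine subspaces of dimension at most $d$, and the usual union bound shows that all three quantities are $O(d\log(en/d))$. This is the best bound for arbitrary $A$ that we are able to extract from earlier work. It grows with the number of observations even when $d=2$.

Later work on max-plus regression and related fitting problems has mainly concerned algorithms and solvability \cite{AGQS,KM,MT,TTM}. The closest statistical results concern two other models. The first is max-affine regression, of which \eqref{model} is the case with known slopes and unknown intercepts. Ghosh, Pananjady, Guntuboyina and Ramchandran \cite{GPGR} estimate slopes as well, and obtain the parametric rate up to logarithmic factors. They assume a random design, and their constants depend on how often each piece attains the maximum. The second model consists of sequences with $k$ pieces on a regular one-dimensional grid. Its minimax risk has order $k\log\log(16n/k)$, as shown by Gao, Han and Zhang \cite{GHZ} for monotone step sequences and by Shen, Han and Han \cite{SHH} for convex piecewise linear ones. We also find an iterated logarithm. Here it holds for arbitrary designs, it stops growing once $n/d$ is exponential in $s$, and its leading constant can be determined.

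\subsection{This paper's contribution}

Throughout, logarithms are natural, $C$ denotes an absolute constant that may change from line to line, and
\[
\kappa=\min\{s,\log(en/d)\},\qquad \ell=1+\log\kappa .
\]

\begin{theorem}\label{main}
For all $1\le s\le d\le n$, each of $G^*$, $L^*$ and $M^*$ lies between $d$ and $Cd\ell$. As $\kappa\to\infty$, uniformly in $n$, $d$ and $s$,
\[
M^*=(2+o(1))\,d\log\kappa,\qquad G^*=(2+o(1))\,d\log\kappa,
\]
and
\[
(4-o(1))\,d\log\kappa\le L^*\le(8+o(1))\,d\log\kappa .
\]
\end{theorem}

In particular, the total squared prediction error of max-plus least squares is $O(\sigma^2d\log(ed))$, however many observations there are and however rarely some variables attain a maximum. It is $O(\sigma^2d)$ if each equation involves a bounded number of variables. For dense matrices the factor $\log d$ cannot be removed by any estimator. We do not determine the exact constant for $L^*$, but the bounds show that least squares does not attain $M^*$ asymptotically.

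Section~\ref{geo} proves a covering theorem for column spaces, and Section~\ref{up} deduces the upper bounds from it. Section~\ref{low} constructs the matrices that give the lower bounds and shows that the covering theorem is sharp.

\section{Covering the column space}\label{geo}

Fix $A\in\cA(n,d,s)$. Write $V=V_A$ and $V(z,r)=\{v\in V:\|v-z\|\le r\}$. We use two facts repeatedly: there are $\binom md$ vectors of $d$ positive integers with sum at most $m$, and $\binom md\le(em/d)^d$.

\begin{example}
Let $A$ consist of the rows $(0,-\infty)$ and $(-\infty,0)$ together with $N$ copies of $(0,0)$. Then
\[
\|A\otimes x\|^2=x_1^2+x_2^2+N\max\{x_1,x_2\}^2 .
\]
Within $V(0,1)$, neither variable can exceed $N^{-1/2}$. Either one can fall to $-1$, but only while the other stays within $N^{-1/2}$ of zero. So upward and downward movements behave differently, and the scale on which a variable matters depends on the other variables.
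\end{example}

A \emph{$\delta$-net} of a set is a subset that comes within distance $\delta$ of each of its points.

\begin{theorem}\label{cover}
For every $z\in V$, $r>0$ and $0<\epsilon\le1$, the set $V(z,r)$ has an $\epsilon r$-net with at most $(C\kappa/\epsilon^2)^d$ points.
\end{theorem}

We reach each point of $V(z,r)$ by first moving up from $z$ and then moving down. We may assume in this section that every column of $A$ has a finite entry. Indeed, if only $d'$ columns do, then deleting the others multiplies $\kappa$ by at most $d/d'$, and $(d/d')^{d'}\le e^d$.

\subsection{Moving up}

\begin{lemma}\label{ceil}
There is a set $U\subset V$ with $|U|\le4^d$ such that for every $v\in V(z,r)$, some $w\in U$ satisfies $w\ge v$ and $\|w-v\|\le3r$.
\end{lemma}

\begin{proof}
Let $a_j$ be the $j$th column of $A$. For $w\ge z$ and $t\in\R$ define
\[
\delta_j(w,t)=\|(w\oplus(t\otimes a_j))-z\|^2-\|w-z\|^2=\sum_{i=1}^n\Big[(a_{ij}+t-z_i)_+^2-(w_i-z_i)^2\Big]_+ .
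\]
This is non-increasing in $w$. As a function of $t$ it is continuous, non-decreasing, unbounded, and zero for very negative $t$.

Take positive integers $k_1,\dots,k_d$ with sum at most $2d$. Put $w^0=z$ and $w^j=w^{j-1}\oplus(t_j\otimes a_j)$, where $t_j$ is the least solution of $\delta_j(w^{j-1},t_j)=k_jr^2/d$. Then $w^d\in V$ and $\|w^d-z\|^2\le2r^2$. Let $U$ consist of all the points $w^d$ obtained in this way. There are at most $\binom{2d}d\le4^d$ of them.

Now let $v=A\otimes x\in V(z,r)$. Put $v^0=z$ and $v^j=v^{j-1}\oplus(x_j\otimes a_j)$. Since
\[
\sum_j\delta_j(v^{j-1},x_j)=\|(v\oplus z)-z\|^2\le r^2,
\]
the integers $k_j=1+\lfloor d\,\delta_j(v^{j-1},x_j)/r^2\rfloor$ have sum at most $2d$. For this choice, $w^j\ge v^j$ for all $j$ by induction. Indeed, $w^{j-1}\ge v^{j-1}$ gives
\[
\delta_j(w^{j-1},x_j)\le\delta_j(v^{j-1},x_j)<k_jr^2/d,
\]
so that $t_j>x_j$. Hence $w^d\ge v$, and $\|w^d-v\|\le(1+\sqrt2)r$.
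\end{proof}

\subsection{Moving down}

Fix $w\in V$. The greatest solution of $A\otimes x\le w$ is $\bar x_j=\min_i(w_i-a_{ij})$, see \cite[Chapter 3]{But}. Define $b_{ij}=w_i-a_{ij}-\bar x_j\in[0,\infty]$ and
\[
g_i(u)=\min_j(b_{ij}+u_j),\qquad u\in[0,\infty]^d .
\]
If $x\in\R^d$ and $A\otimes x\le w$, then $u=\bar x-x\ge0$ and $A\otimes x=w-g(u)$. We therefore need to cover
\[
\cD=\{g(u)~:~u\in[0,\infty)^d,\ \|g(u)\|\le R\}.
\]
We give two coverings, one for each term in the definition of $\kappa$. In both, $0<\epsilon\le1$.

For the first, imagine lowering all of the variables at unit speed and stopping variable $j$ at time $u_j$. Each variable carries a clock, which is driven by those of its rows that are still moving. We record the reading of that clock instead of the time $u_j$.

\begin{lemma}\label{clock}
The set $\cD$ can be covered by $(5es/\epsilon^2)^d$ balls of radius $\epsilon R$.
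\end{lemma}

\begin{proof}
Put $\eta=\epsilon^2R^2/d$ and $I_j=\{i:b_{ij}<\infty\}$. For $p\in[0,\infty]^d$ and $t\in[0,\infty]$ define the \emph{clocks}
\[
c_j(p,t)=\sum_{i\in I_j}\min\{g_i(p),t\}^2 .
\]
They vanish at $t=0$, and are finite, continuous and non-decreasing on $[0,\infty)$. Say that $p$ and $p'$ \emph{agree up to time $t$} if $\min\{p_j,t\}=\min\{p'_j,t\}$ for all $j$. Because $b_{ij}\ge0$, their clocks then coincide on $[0,t]$. Say that a vector $m$ of positive integers is a \emph{code} for $p$ if
\begin{equation}\label{code}
p_j=\inf\{t\in[0,\infty)~:~c_j(p,t)\ge m_j\eta\}\quad\text{for all }j,
\end{equation}
where $\inf\emptyset=\infty$.

\emph{A code determines its vector.} Suppose that $p\ne p'$ share the code $m$. Let $t$ be the least value of $\min\{p_j,p_j'\}$ over the indices with $p_j\ne p_j'$, say $t=p_j<p'_j$. The two vectors agree up to time $t$. Hence $c_j(p',t)=c_j(p,t)\ge m_j\eta$, which gives the contradiction $p'_j\le t$.

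\emph{For each $u\in[0,\infty)^d$ there is a vector $p\ge u$ with code $m_j(p)=1+\lfloor c_j(p,u_j)/\eta\rfloor$.} For arbitrary $p$, let $\Phi_j(p)$ be the right hand side of \eqref{code} with $m_j=m_j(p)$. Then $\Phi_j(p)>u_j$, and we seek a fixed point of $\Phi$. Suppose that $p$ and $p'$ agree up to time $t$ and that $\Phi_j(p)\le t$. Then $u_j<t$, so $m_j(p')=m_j(p)$ and $\Phi_j(p')=\Phi_j(p)$.

Start with all $p_j=\infty$. Among the indices with $p_j=\infty$, choose one that minimizes $\Phi_j(p)$. If this value $t$ is finite, set $p_j=t$ and repeat. Stop if it is infinite or if no index remains. The vectors before and after a step agree up to time $t$. So the values of $\Phi$ that were at most $t$ are unchanged, and those that exceeded $t$ still do. The assigned values are therefore non-decreasing, and every assigned coordinate continues to satisfy $p_j=\Phi_j(p)$. When the procedure stops, the unassigned coordinates satisfy this equation too.

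\emph{The approximation error.} Let $g(u)\in\cD$ and take $p$ and $m$ as above. By \eqref{code},
\begin{equation}\label{tick}
c_j(p,p_j)\le m_j\eta\le c_j(p,u_j)+\eta .
\end{equation}
When $p_j=\infty$, this follows on letting $t\to\infty$. Each row belongs to some $I_j$, so in particular $g(p)$ is finite.

Put $E_i=g_i(p)-g_i(u)\ge0$, and choose $j$ with $g_i(u)=b_{ij}+u_j$. Then $i\in I_j$, and
\[
g_i(p)\ge u_j+E_i,\qquad p_j\ge g_i(p)-b_{ij}=u_j+E_i .
\]
Row $i$ therefore contributes at least $(u_j+E_i)^2-u_j^2\ge E_i^2$ to $c_j(p,p_j)-c_j(p,u_j)$. All other contributions are non-negative, so \eqref{tick} gives
\[
\|g(p)-g(u)\|^2\le d\eta=\epsilon^2R^2 .
\]

\emph{The number of codes.} We now know that $\|g(p)\|\le2R$. Each row belongs to at most $s$ of the sets $I_j$, so
\[
\sum_jm_j\le d+s\|g(p)\|^2/\eta\le5sd/\epsilon^2 .
\]
At most $(5es/\epsilon^2)^d$ codes can occur, and each determines its centre $g(p)$.
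\end{proof}

\begin{lemma}\label{grid}
The set $\cD$ can be covered by $\big(C\log(en/d)/\epsilon^2\big)^d$ balls of radius $2\epsilon R$.
\end{lemma}

\begin{proof}
Let $g(u)\in\cD$. Assign each row $i$ to one column that attains the minimum in $g_i(u)$, and let $J$ be the set of columns used. If $i$ is assigned to $j$ then $u_j\le g_i(u)$. Hence $\sum_{j\in J}u_j^2\le R^2$.

Put $\tau=\epsilon R/\sqrt n$ and $\Gamma=\{0\}\cup\{\tau(1+\epsilon)^k:k=0,1,\dots\}$. For $j\in J$, let $p_j$ be the largest element of $\Gamma$ not exceeding $u_j$. For $j\notin J$, put $p_j=\infty$. Then
\[
g_i(p)\le g_i(u)\le(1+\epsilon)g_i(p)+\tau,
\]
so $\|g(u)-g(p)\|\le2\epsilon R$.

The finite entries of $p$ have squares that sum to at most $R^2$, so $e^d\prod_{j\in J}e^{-dp_j^2/R^2}\ge1$. The number of possible vectors $p$ is therefore at most
\[
e^d\Big(1+\sum_{\gamma\in\Gamma}e^{-d\gamma^2/R^2}\Big)^d .
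\]
The number of $\gamma\in\Gamma$ with $\gamma\le R/\sqrt d$ is at most
\[
2+\frac{\log(\epsilon^{-1}\sqrt{n/d})}{\log(1+\epsilon)}\le C\epsilon^{-2}\log(en/d).
\]
The remaining terms sum to at most $\sum_{k\ge0}e^{-(1+\epsilon)^{2k}}\le\sum_{k\ge0}e^{-2\epsilon k}\le2/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cover}]
For each $w$ supplied by Lemma~\ref{ceil}, apply the better of Lemmas~\ref{clock} and~\ref{grid}, with $R=3r$ and with $\epsilon/12$ in place of $\epsilon$. This covers $V(z,r)$ by $(C\kappa/\epsilon^2)^d$ balls of radius $\epsilon r/2$. Choose a point of $V(z,r)$ from each ball that contains one.
\end{proof}

\section{Upper bounds}\label{up}

We need four standard results, stated here for a standard Gaussian vector $Z$.

\begin{enumerate}
\item \emph{Gaussian maxima} \cite[Section 2.5]{BLM}. If $h_1,\dots,h_N$ have norm at most $r$, then $\E\max_k\langle Z,h_k\rangle\le r\sqrt{2\log N}$. If they are orthonormal, the expectation is $(1+o(1))\sqrt{2\log N}$ as $N\to\infty$.

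\item \emph{Concentration} \cite[Theorem 5.6]{BLM}. The supremum of $\langle Z,h\rangle$ over any set of vectors of norm at most $r$ exceeds its mean by $rt$ with probability at most $e^{-t^2/2}$. The same holds for deviations below the mean.

\item \emph{The minimax theorem} \cite[Chapter 2]{LC}. For estimating $\theta\in\Theta\subseteq\R^n$ from $\theta+Z$ under squared error, the minimax risk is the supremum of the Bayes risks of finitely supported priors on $\Theta$.

\item \emph{The I-MMSE identity} \cite{GSV}. Let $X$ be a finitely supported random vector independent of $Z$, and put $Y_t=\sqrt tX+Z$. The function $\mmse(t)=\E\|X-\E(X\mid Y_t)\|^2$ is non-increasing, and the mutual information satisfies
\begin{equation}\label{immse}
I(X;Y_t)=\frac12\int_0^t\mmse(t')\,dt' .
\end{equation}
\end{enumerate}

Passing from local covering numbers to risk bounds is a classical idea of Le Cam and Birg\'e, and its information-theoretic form goes back to Yang and Barron \cite{LC,YB}. We give the arguments in full because we need their leading constants.

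\subsection{Least squares}

\begin{lemma}\label{width}
There is an absolute constant $C_0$ such that, with $W^2=2d\ell+C_0d\log(2\ell)$,
\[
\E\sup_{v\in V(z,r)}\langle Z,v-z\rangle\le Wr\quad\text{for all }z\in V,\ r>0.
\]
\end{lemma}

\begin{proof}
For $k\ge0$, put $\epsilon_k=2^{-k}/\ell$ and let $\mathcal N_k$ be an $\epsilon_kr$-net from Theorem~\ref{cover}. Then $\log|\mathcal N_k|\le d\ell+Cd(\log(2\ell)+k)$. If $v_k\in\mathcal N_k$ is nearest to $v$, then $v=v_0+\sum_{k\ge1}(v_k-v_{k-1})$ and $\|v_k-v_{k-1}\|\le3\epsilon_kr$. The expectation is therefore at most
\[
r\sqrt{2\log|\mathcal N_0|}+\sum_{k\ge1}3\epsilon_kr\sqrt{2\log(|\mathcal N_k||\mathcal N_{k-1}|)}\le r\Big(\sqrt{2d\ell+Cd\log(2\ell)}+C\sqrt{d/\ell}\Big).
\]
The square of the last bracket is at most $2d\ell+Cd\log(2\ell)$.
\end{proof}

\begin{theorem}\label{lsup}
For every $A\in\cA(n,d,s)$,
\[
G(A)\le2d\ell+Cd\log(2\ell),\qquad L(A)\le8d\ell+Cd\log(2\ell).
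\]
\end{theorem}

\begin{proof}
Fix $\theta\in V$. For integers $k\ge1$, let $X_k=\sup_{v\in V(\theta,k)}\langle Z,v-\theta\rangle$, and put
\[
\xi=\sup_{k\ge1}\big(X_k/k-W-2\sqrt{\log k}\big)_+ .
\]
Lemma~\ref{width} and concentration give $\mathbb P(\xi>t)\le\sum_kk^{-2}e^{-t^2/2}$, so $\E\xi^2\le C$.

Now put $h=\hat\theta-\theta$, $k=1+\lfloor\|h\|\rfloor$ and $T=W+\xi+2\sqrt{\log k}+1$. Then
\[
0\le\|y-\theta\|^2-\|y-\hat\theta\|^2=2\langle Z,h\rangle-\|h\|^2\le2k(T-1)-(k-1)^2\le2kT-k^2 .
\]
So the difference of the squared residuals is at most $T^2$, and $\|h\|\le k\le2T$.

Substituting $k\le2T$ into the definition of $T$ gives first $T\le C(W+\xi)$, and then $T\le W+C\sqrt{\log(2W)}+C\xi$. Hence $\E T^2\le W^2+CW\sqrt{\log(2W)}$. Since $W^2\le Cd\log(ed)$, the last term is at most $Cd$. Both bounds follow.
\end{proof}

\subsection{The minimax risk}

To obtain the constant $2$, we spend a small part of the signal on locating $\theta$ by least squares. We then bound the information that the rest of the signal can carry.

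\begin{theorem}\label{mmup}
For every $A\in\cA(n,d,s)$, we have $M(A)\le2d\ell+Cd\log(2\ell)$.
\end{theorem}

\begin{proof}
Let $\theta$ have a finitely supported prior on $V$. By the minimax theorem it suffices to bound its Bayes risk, which is $\mmse(1)$. Put $\alpha=1/(2\ell)$ and
\[
Y'=\sqrt\alpha\,\theta+Z',\qquad Y''=\sqrt{1-\alpha}\,\theta+Z'',
\]
with independent standard Gaussian noises. The statistic $\sqrt\alpha\,Y'+\sqrt{1-\alpha}\,Y''$ is sufficient for $\theta$ and has the form $\theta+Z$. By the chain rule and \eqref{immse},
\begin{equation}\label{gap}
I(\theta;Y''\mid Y')=\frac12\int_\alpha^1\mmse(t)\,dt\ge\frac{1-\alpha}2\mmse(1).
\end{equation}

Let $z\in V$ be the least squares estimate computed from $Y'/\sqrt\alpha$, for which the noise variance is $2\ell$. Theorem~\ref{lsup} gives $\E\|\theta-z\|^2\le Cd\ell^2$. The positive integer $\rho=1+\lfloor\|\theta-z\|/\sqrt d\rfloor$ therefore satisfies $\E\rho\le C\ell$.

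By Theorem~\ref{cover}, the support points of the prior that lie in $V(z,\rho\sqrt d)$ can be covered by $(C\kappa\rho^2)^d$ balls of radius $\sqrt d$. Fix a smallest such cover for each subset of the support, and let $q$ be the centre of the first ball that contains $\theta$. The pair $(\rho,q)$ is a function of $(\theta,Y')$. Writing $H$ for entropy, we have
\[
I(\theta;Y''\mid Y')\le H(\rho)+H(q\mid\rho,Y')+I(\theta;Y''\mid Y',\rho,q).
\]
The first term is at most $1+\log\E\rho$, since the geometric distribution maximizes entropy for a given mean. The second is at most $d\log(C\kappa)+2d\log\E\rho$, by Jensen's inequality. For the third, apply \eqref{immse} to the conditional law of $\theta$. This law is supported in a ball of radius $\sqrt d$, so the term is at most $d/2$.

The total is at most $d\ell+Cd\log(2\ell)$. The result follows from \eqref{gap} and $(1-\alpha)^{-1}\le1+1/\ell$.
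\end{proof}

\section{Lower bounds}\label{low}

Suppose that every row of $A$ has exactly one finite entry, equal to zero, and that every column is used. Then $V_A$ is a classical subspace of dimension $d$. This proves $G^*,L^*,M^*\ge d$. To obtain the additional logarithm, we arrange that the \emph{order} of the variables can be read from the output.

\subsection{The subset matrix}

For $K\ge3$, define a matrix $Q$ with $K$ columns as follows. For every non-empty $S\subseteq\{1,\dots,K\}$, include $K^{3|S|}$ copies of the row that is $0$ on $S$ and $-\infty$ elsewhere. We call these the rows of $S$. They take the value $\max_{j\in S}x_j$. There are $(1+K^3)^K-1\le K^{4K}$ rows in all. The set $V_Q$ is closed under classical multiplication by non-negative scalars and under the addition of constant vectors.

Let $e_S$ be the vector equal to $-K^{-3|S|/2}$ on the rows of $S$ and zero elsewhere. These vectors are orthonormal. For a permutation $\pi$, define the chain of sets $S_k(\pi)=\{\pi(1),\dots,\pi(k)\}$ and the vectors
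\[
p_\pi=\sum_{k=1}^Ke_{S_k(\pi)},\qquad q_\pi=Q\otimes x,\quad\text{where }x_{\pi(k)}=-K^{-3k/2}.
\]
A chain of subsets carries about $K\log K$ units of information, whereas one subset carries only $K\log2$. The same fact underlies the write-once memories of Rivest and Shamir \cite{RS}.

\begin{lemma}\label{chain}
We have $\|q_\pi-p_\pi\|^2\le2/K$. If $m(\pi,\pi')$ is the number of $k$ with $S_k(\pi)\ne S_k(\pi')$, then $\|p_\pi-p_{\pi'}\|^2=2m(\pi,\pi')$. For fixed $\pi$ and $m$, at most $\binom KmK^m$ permutations $\pi'$ have $m(\pi,\pi')=m$.
\end{lemma}

\begin{proof}
If $k$ is the largest index with $\pi(k)\in S$, then the coefficient of $e_S$ in $q_\pi$ is $K^{-3(k-|S|)/2}$. The sets with a given $k$ are obtained from $S_k(\pi)$ by deleting a subset of $S_{k-1}(\pi)$. Therefore
\[
\|q_\pi-p_\pi\|^2=\sum_{k=1}^K\big((1+K^{-3})^{k-1}-1\big)\le2/K .
\]
The second claim follows from orthonormality. For the third, first choose the $m$ indices at which the chains differ. At each of them, $S_k(\pi')$ is obtained from $S_{k-1}(\pi')$ by adding one element.
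\end{proof}

The next proof uses an area argument familiar from work on all-or-nothing phase transitions, see for example \cite{NZ}.

\begin{lemma}\label{bayes}
As $K\to\infty$, there is a finitely supported prior on $V_Q$ with Bayes risk at least $(2-o(1))K\log K$.
\end{lemma}

\begin{proof}
Let $\pi$ be uniform. Put $Y_t=\sqrt t\,p_\pi+Z$ and $Z_S=\langle Z,e_S\rangle$. By Bayes' formula,
\[
H(\pi\mid Y_t)=\E\log\sum_{\pi'}\exp\Big(\sqrt t\,\langle Z,p_{\pi'}-p_\pi\rangle-t\,m(\pi,\pi')\Big).
\]
The inner product is at most $\sum_k|Z_{S_k(\pi)}|$ plus the sum of the $m(\pi,\pi')$ independent standard normal variables $Z_{S_k(\pi')}$ for which $S_k(\pi')\ne S_k(\pi)$. Take the first sum outside the logarithm and apply Jensen's inequality to what remains. Lemma~\ref{chain} gives
\[
H(\pi\mid Y_t)\le K\sqrt t+\log\sum_{m=0}^K\binom KmK^me^{-tm/2}.
\]
At $t_1=2\log K$ the last term is $K\log2$. Since $\log K!\ge K\log K-K$, we obtain
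\[
I(p_\pi;Y_{t_1})\ge Kt_1/2-CK\sqrt{t_1}.
\]
By \eqref{immse}, this says that $\int_0^{t_1}(K-\mmse(t))\,dt\le CK\sqrt{t_1}$. The integrand is non-decreasing, and it is non-negative because $\|p_\pi\|^2=K$. For $t_0=t_1-t_1^{3/4}$, it follows that $\mmse(t_0)\ge K(1-Ct_1^{-1/4})$. With $\mu=\sqrt{t_0}$, the Bayes risk for estimating $\mu p_\pi$ from $\mu p_\pi+Z$ is therefore
\[
t_0\mmse(t_0)=(2-o(1))K\log K .
\]

Now take the prior $\mu q_\pi\in V_Q$. Its Bayes estimator has norm at most $2\mu\sqrt K$, so its squared distance from either $\mu q_\pi$ or $\mu p_\pi$ is at most $16\mu^2K$. Use this estimator in the problem for $\mu p_\pi$. Changing the target alters its loss by $O(\mu^2)$. Changing the data alters their law by at most $\mu\|q_\pi-p_\pi\|=o(1)$ in total variation. Its risk thus changes by $o(K\log K)$, which proves the lemma.
\end{proof}

\subsection{Block diagonal matrices}

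From now on, limits are taken along an arbitrary sequence of triples $(n,d,s)$ with $\kappa\to\infty$. Put
\[
K=\lfloor\kappa/(\log\kappa)^2\rfloor,\qquad B=\lfloor(d-2)/K\rfloor,\qquad\Lambda=2d\log\kappa .
\]
Since $\kappa\le s\le d$, we have $2BK\log K=(1-o(1))\Lambda$, and $K+1\le s$ for large $\kappa$.

Let $A_0$ be the max-plus block diagonal matrix with $B$ copies of $Q$, so that $V_0=V_{A_0}$ is the Cartesian power $V_Q^B$. For large $\kappa$, its number of rows satisfies
\[
n_0\le dK^{4K}\le de^{4\kappa/\log\kappa}\le de^{\kappa-1}/4\le n/4 .
\]
Complete $A_0$ to a matrix $A_1\in\cA(n,d,s)$ by giving each new row a zero in column $BK+1$ and setting all other new entries to $-\infty$. Then $V_{A_1}$ is the product of $V_0$ and a line.

Using only the first $n_0$ coordinates of $Z$, define $T_0=\max\{\langle Z,v\rangle:v\in V_0,\ \|v\|\le1\}$. Since $V_0$ is a closed cone,
\begin{equation}\label{cone}
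\langle Z,v\rangle\le T_0\|v\|\ \text{ for all }v\in V_0,\qquad \max_{v\in V_0}\big(2\langle Z,v\rangle-\|v\|^2\big)=T_0^2 .
\end{equation}

\begin{lemma}\label{greedy}
$\E T_0=(1+o(1))\sqrt\Lambda$.
\end{lemma}

\begin{proof}
The upper bound is Lemma~\ref{width}, applied to $A_1$. For the lower bound, build a permutation in each block greedily, choosing $\pi(k)$ to maximize $Z_{S_{k-1}(\pi)\cup\{j\}}$ over the unused $j$. Step $k$ takes the maximum of $K-k+1$ independent standard normal variables that have not been examined before. Hence $\E\langle Z,p_\pi\rangle=(1-o(1))K\sqrt{2\log K}$. By Lemma~\ref{chain},
\[
\E\max_{\pi'}\langle Z,p_{\pi'}-q_{\pi'}\rangle\le\sqrt{2/K}\sqrt{2\log K!}\le2\sqrt{\log K}.
\]
The concatenation of the $B$ vectors $q_\pi$ lies in $V_0$ and has norm at most $\sqrt B(\sqrt K+1)$. Dividing by this number gives $\E T_0\ge(1-o(1))\sqrt{2BK\log K}$.
\end{proof}

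\begin{theorem}\label{mmlow}
$M^*\ge(2-o(1))\,d\log\kappa$ and $G^*\ge(2-o(1))\,d\log\kappa$.
\end{theorem}

\begin{proof}
Give the blocks of $A_1$ independent copies of the prior in Lemma~\ref{bayes}, and set the remaining coordinates to zero. The Bayes risks add, so $M(A_1)\ge(1-o(1))\Lambda$. Taking $\theta=0$ and using \eqref{cone} gives $G(A_1)\ge\E T_0^2\ge(\E T_0)^2=(1-o(1))\Lambda$.
\end{proof}

The \emph{doubling dimension} of a metric space is the base two logarithm of the least $N$ such that every ball is covered by $N$ balls of half its radius.

\begin{corollary}
For fixed $0<\epsilon\le1/2$, the nets in Theorem~\ref{cover} can require $\kappa^{(1-2\epsilon^2-o(1))d}$ points. For all $1\le s\le d\le n$, the largest doubling dimension of $V_A$ over $A\in\cA(n,d,s)$ is $\Theta(d\ell)$.
\end{corollary}

\begin{proof}
The $(K!)^B$ points $(q_{\pi_1},\dots,q_{\pi_B},0)$ lie in $V_{A_1}(0,r)$, where $r=\sqrt B(\sqrt K+1)$. If two of them lie in one ball of radius $\epsilon r$, then by Lemma~\ref{chain} their chains differ in at most $m_0=(2\epsilon^2+o(1))BK$ places in total. By the same lemma, such a ball contains at most $2^{BK}K^{m_0}$ of the points. This proves the first claim.

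Taking $\epsilon=1/2$ gives the lower bound on the doubling dimension for large $\kappa$. For bounded $\kappa$, a classical subspace of dimension $d$ suffices. The upper bound is Theorem~\ref{cover}.
\end{proof}

\subsection{Least squares loses a factor of two}

We now add rows which impose a fixed cost, just below $\Lambda$, on any solution that uses the chains. Least squares accepts this cost in order to gain $\Lambda$ from the noise. Both amounts then appear in its error.

\begin{theorem}\label{lslow}
$L^*\ge(4-o(1))\,d\log\kappa$.
\end{theorem}

\begin{proof}
Fix $0<\eta<1$ and put $\Delta=\sqrt{(1-\eta)\Lambda}$. Write $n-n_0=N_1+N_2$ with $N_1,N_2\ge n/4$, and define $\lambda>0$ by $\lambda^2=\Delta^2(1/N_1+1/N_2)$. Then
\begin{equation}\label{toll}
\min_{t\in\R}\big(N_1t^2+N_2(t-\lambda)^2\big)=\Delta^2,\qquad N_2\lambda^2\ge\Delta^2,\qquad n_0\lambda^2\le2\Lambda .
\end{equation}
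Let $a$ and $b$ be two columns not used by $A_0$. Form $A_2\in\cA(n,d,s)$ from the following rows, with all unspecified entries equal to $-\infty$:
\begin{enumerate}
\item the rows of $A_0$, each with an additional zero in column $a$;
\item $N_1$ rows with value $x_b$;
\item $N_2$ rows with value $\max\{x_a,x_b-\lambda\}$.
\end{enumerate}
Take $\theta=A_2\otimes0=0$. Write $A_2\otimes x=(v,f)$, where $v$ consists of the first $n_0$ coordinates. Then $v\in V_0$, since $v$ is the image under $A_0$ of the vector with entries $x_j\oplus x_a$. The vector $f$ lies in a fixed subspace of dimension two. Let $\xi$ be the norm of the projection of the noise onto that subspace. Least squares maximizes
\[
J(v,f)=\big(2\langle Z,v\rangle-\|v\|^2\big)+\big(2\langle Z,f\rangle-\|f\|^2\big),
\]
where each inner product uses the corresponding coordinates of $Z$. With the usual notation for orders in probability, $\xi=O_P(1)$. Lemma~\ref{greedy} and concentration give $T_0=(1+o_P(1))\sqrt\Lambda$.

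By taking $x_a$ sufficiently negative and $x_b$ to be the minimizer in \eqref{toll}, we can obtain any $v\in V_0$ together with $\|f\|=\Delta$. So \eqref{cone} gives
\begin{equation}\label{best}
\max J\ge T_0^2-\Delta^2-2\xi\Delta=(\eta+o_P(1))\Lambda .
\end{equation}

First consider any $x$ with $x_a>-\lambda$, so that all entries of $v$ exceed $-\lambda$. Let $v'$ be constant on each block, with value equal to the largest entry of $v$ in that block. Then $v''=v-v'\in V_0$. Consider a block whose largest entry is $c$. On the $K^{3K}$ rows of the full set, $v$ equals $c$ and $v''$ vanishes. There are at most $2K^{-2}K^{3K}$ other rows, and on each of them $|v_i''|\le c+\lambda$. Summing over the blocks and using \eqref{toll} gives
\[
\|v''\|^2\le4K^{-2}\big(\|v\|^2+n_0\lambda^2\big)\le9K^{-2}\big(\|v\|+\sqrt\Lambda\big)^2 .
\]
In particular $\|v'\|\le2(\|v\|+\sqrt\Lambda)$. The vector $v'$ lies in a fixed subspace of dimension $B$, and the projection of the noise onto this subspace has norm $\xi'=O_P(\sqrt B)=o_P(\sqrt\Lambda)$. Therefore
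\[
\langle Z,v\rangle\le\chi\big(\|v\|+\sqrt\Lambda\big),\qquad\text{where }\chi=2\xi'+3T_0/K=o_P(\sqrt\Lambda).
\]
It follows that $J\le\chi^2+2\chi\sqrt\Lambda+\xi^2=o_P(\Lambda)$, simultaneously for all such $x$. By \eqref{best}, with probability tending to one, every maximizer has $x_a\le-\lambda$.

Now let $(v,f)$ come from a maximizer with $x_a\le-\lambda$. The last $N_2$ rows equal either $x_b-\lambda$ or $x_a$, and in both cases \eqref{toll} gives $\|f\|\ge\Delta$. On the event $\xi\le\Delta$, whose probability tends to one, the second bracket in $J$ is then at most $2\xi\Delta-\Delta^2$. Combining this with \eqref{best} and \eqref{cone} gives
\[
T_0^2-4\xi\Delta\le2\langle Z,v\rangle-\|v\|^2\le T_0^2-(T_0-\|v\|)^2 .
\]
Hence $\|v\|=(1+o_P(1))\sqrt\Lambda$, and
\[
\|\hat\theta-\theta\|^2=\|v\|^2+\|f\|^2\ge(2-\eta-o_P(1))\Lambda .
\]
Thus $\liminf L^*/\Lambda\ge2-\eta$, and $\eta$ was arbitrary.
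\end{proof}

Theorems~\ref{lsup}, \ref{mmup}, \ref{mmlow} and~\ref{lslow}, together with the example at the start of this section, prove Theorem~\ref{main}.

\section{Discussion}

A max-plus column space can have a number of pieces that grows like $n^{d-1}$, but its doubling dimension is bounded independently of $n$. This is why the poorly determined parameters of a max-plus regression cause only a bounded amount of overfitting. The covering argument also shows where the excess over the classical count arises. Lemma~\ref{ceil} needs only $4^d$ choices, and the factor $\kappa^d$ enters when variables are lowered.

The subset matrix is highly structured, but the minimax lower bound does not rely on exact ties or infinite entries. It uses finitely many parameter vectors, and the Bayes risk depends continuously on their images. When $s=d$, it therefore persists if we replace $-\infty$ by a very negative number and perturb the matrix into general position.

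Our results apply row by row to identifying a max-plus linear system from one-step responses to states chosen in advance. They do not cover the single orbit used in \cite{Hook19}, where the design matrix itself depends on the noise.

Two questions about the present model remain. The leading constant of $L^*$ is known only to lie between $4$ and $8$. Also, the proof of Theorem~\ref{mmup} goes through the minimax theorem and does not exhibit an estimator. It would be useful to know whether some explicit regularization of least squares attains the constant $2$.

\end{document}
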